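# Near-Optimal Tree Construction for Two-State Data using Singular Value Decomposition

Claude

*Autonomous unpublished manuscript*

We give a randomized polynomial-time algorithm that, for every two-state alignment on $n$ taxa, finds a tree fitting the data nearly as well as the best of all $(2n-5)!!$ binary trees. Fit is measured by the Frobenius distance to the variety of the two-state general Markov model. In root mean square, the algorithm loses a factor of at most $2\sqrt{n-3}$. This is twice the standard guarantee for truncation by Singular Value Decomposition (SVD) on a tree that is supplied in advance. The data need not come from any model, and no genericity, gap or conditioning assumption is made.

The starting point is the algorithm of [Eriksson, 2005], which repeatedly joins the pair of taxa whose flattening is closest to low rank. Its analysis shows that every join is correct once the noise is small enough, and says nothing after a wrong join. With short edges or an imperfect model, wrong joins cannot be avoided. We show that their errors do not compound, provided that after each join the data are compressed by a particular random map. In mean square, this map never moves the data further from the set of tree models, whichever pair was joined.

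The result concerns flattenings of rank two, that is, two hidden states. For every rank $m\ge3$ we show that joining the best-scoring pair can lose an unbounded factor. We do not obtain a corresponding theorem for four hidden states.

We first state the fitting problem and review what is known about it. We then describe the maps that preserve the rank conditions, and use SVD to build a random one that acts as a contraction on average. The algorithm and the main theorem follow. In the last section we derive sequence-length bounds and a test for tree-likeness, and give the example with three or more states.

## 1 The two-state general Markov model

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $H_1,\dots,H_n$ be finite-dimensional inner product spaces over $\mathbb K$, one for each taxon. Unless stated otherwise, each has dimension two. We write $H_A=\bigotimes_{i\in A}H_i$, and $\|\cdot\|$ for the Frobenius norm. The pattern frequencies of a binary alignment form a tensor $P\in H_{[n]}$. All trees are unrooted and binary.

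For $A\subset[n]$, the *flattening* $\mathrm{Flat}_A(P)$ is $P$ written as a matrix, with rows indexed by the patterns on $A$ and columns by the patterns on the remaining taxa.

**Definition 1** For a tree $T$ with leaves $[n]$, let $\mathcal V_T$ be the set of tensors whose flattening along every split of $T$ has rank at most two. Put
$$\mathcal V=\bigcup_T\mathcal V_T,\qquad d(P)=\min_{Q\in\mathcal V}\|P-Q\| .$$

The minimum exists because $\mathcal V$ is closed. Every distribution from the two-state general Markov model on $T$ lies in $\mathcal V_T$, since the two sides of an edge are independent given the state at one of its ends. This holds for singular transition matrices too. Conversely, these rank conditions generate the ideal of the model [Allman and Rhodes, 2008]. Thus $d(P)$ is the distance from $P$ to the nearest phylogenetic variety, where the parameters are not required to be stochastic. In numerical analysis, $\mathcal V_T$ is the hierarchical tensor format, or tree tensor network, of rank two.

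If $T$ is known, the hierarchical SVD finds a point of $\mathcal V_T$ whose squared distance from $P$ is at most the sum of the squared truncation errors at the edges [Grasedyck, 2010]. Only the $n-3$ interior edges need truncating, so this point is within a factor $\sqrt{n-3}$ of the nearest one. Agnostic learning of quantum states on a known tree is treated in [Cedillo Vayson de Pradenne and Cotler, 2026].

Much less is known when the tree has to be found. Flattening scores are used to assess splits in [Allman et al., 2017], and trees for general tensors are built from the bottom up, without an approximation guarantee, in [Ballani and Grasedyck, 2014]. Recovery theorems assume that the input is generic [Eriksson, 2005, Bhargava et al., 2024], or that its edges are suitably bounded [Erdős et al., 1999, Jaffe et al., 2020].

The closest recent result is [Cohen, 2026]. It allows higher ranks, but requires an exact tree tensor network and a known gap at every wrong join. For two states, [Cryan et al., 2001] learn the distribution in total variation with no bound on the edges, from samples that come from the model. When ranks and alphabets are allowed to grow, finding a tree of nearly minimal storage is NP-hard [Baba and Owhadi, 2026]. We know of no earlier polynomial-time method that comes within a polynomial factor of $d(P)$ on every input.

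## 2 Flattenings and one-sided maps

**Definition 2** The *score* of a pair of taxa $\{a,b\}$ is the Frobenius distance from $\mathrm{Flat}_{\{a,b\}}(P)$ to the matrices of rank at most two.

**Lemma 3** *If $n\ge4$, some pair has score at most $d(P)$.*

*Proof* Choose $Q\in\mathcal V_T$ with $\|P-Q\|=d(P)$, and let $\{a,b\}$ be a cherry of $T$. Then $\mathrm{Flat}_{\{a,b\}}(Q)$ has rank at most two and lies at distance $d(P)$ from $\mathrm{Flat}_{\{a,b\}}(P)$. □

To join $a$ and $b$, we apply a linear map $E\colon H_a\otimes H_b\to U$, where $U$ is the two-dimensional state space of a new taxon. We write $EP$ for the result of applying $E$ to these two factors of $P$ and the identity to the others. It is a tensor on $n-1$ taxa.

The pair with the least score need not be a cherry of the best tree $T$. If it is not, an arbitrary $E$ can raise the rank on every edge of $T$ between $a$ and $b$. The following maps cannot.

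**Definition 4** A linear map $E\colon H_a\otimes H_b\to U$ is *one-sided* if it has one of the forms
$$E(v\otimes w)=f(w)\,Mv\qquad\text{or}\qquad E(v\otimes w)=f(v)\,Mw,$$
where $f$ is a linear functional and $M$ is a linear map into $U$.

**Lemma 5** *Let $n\ge4$, let $a,b$ be any two taxa, and let $E$ be one-sided. If $Q\in\mathcal V$, then $EQ\in\mathcal V$ as a tensor on $n-1$ taxa.*

*Proof* Let $Q\in\mathcal V_T$. By symmetry, assume $E(v\otimes w)=f(w)Mv$. Form $T'$ from $T$ by deleting the leaf $b$, suppressing the resulting vertex of degree two, and placing the new taxon at the leaf $a$.

Each split of $T'$ is the restriction of a split of $T$. The maps $M$ and $f$ each act on a single taxon, and therefore on a single side of that split. The flattening of $EQ$ is thus obtained from the flattening of $Q$ by multiplying on the left and on the right by matrices, and its rank is at most two. Hence $EQ\in\mathcal V_{T'}$. □

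We also want $E$ to leave the dominant part of the data unchanged and not to enlarge the rest. Orthogonal projection does this, but is seldom one-sided. In the next section we obtain both properties by making $E$ random.

## 3 Singular Value Decomposition and sampling

By [Eckart and Young, 1936], a nearest matrix of rank at most two to a matrix $F$ is $\Pi F$, where $\Pi$ projects orthogonally onto the span of two leading left singular vectors. For the flattening along a pair, this span is a plane in $H_a\otimes H_b$, which we view as a plane of $2\times2$ matrices.

Such a plane has a simple normal form. It is equivalent to the known normal form of a qubit channel with a qubit environment; see [Wolf and Pérez-García, 2007]. We include a proof that covers both fields.

**Lemma 6** *Let $U\subset H_a\otimes H_b$ have dimension two. There are orthonormal bases of $H_a$ and $H_b$, and an orthonormal basis $u_0,u_1$ of $U$, such that*
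$$u_0=\begin{pmatrix}*&0\\0&*\end{pmatrix},\qquad u_1=\begin{pmatrix}0&*\\ *&0\end{pmatrix}.$$

*Proof* Begin with any orthonormal bases. Changes of basis act by $X\mapsto AXB$, with $A$ and $B$ unitary, or orthogonal if $\mathbb K=\mathbb R$. Define
$$\beta(X,Y)=X_{00}Y_{11}+X_{11}Y_{00}-X_{01}Y_{10}-X_{10}Y_{01},$$
so that $\det(X+zY)=\det X+z\beta(X,Y)+z^2\det Y$. A change of basis multiplies both $\det$ and $\beta$ by a scalar of modulus one.

Let $u_0$ maximize $|\det|$ among the unit vectors of $U$, and let $u_1\in U$ be a unit vector orthogonal to it. We claim that $\beta(u_0,u_1)=0$. If $\det u_0=0$, then $\det$ vanishes on $U$, and so does $\beta$. Otherwise, maximality gives
$$|\det u_0+z\beta(u_0,u_1)+z^2\det u_1|\le(1+|z|^2)\,|\det u_0|$$
for all $z\in\mathbb K$, so the term linear in $z$ must vanish.

Use the SVD of $u_0$ to choose bases in which $u_0=\mathrm{diag}(\sigma_1,\sigma_2)$, with $\sigma_1\ge\sigma_2\ge0$. Let $x$ and $y$ be the diagonal entries of $u_1$. Orthogonality and the claim give
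$$\sigma_1x+\sigma_2y=0,\qquad \sigma_2x+\sigma_1y=0 .$$
If $\sigma_1>\sigma_2$, then $x=y=0$, as required.

If $\sigma_1=\sigma_2$, then $y=-x$, and $u_0$ is fixed by every change of basis of the form $X\mapsto A^*XA$. Multiply $u_1$ by a scalar of modulus one to make $x$ real. Choose $\omega\in\mathbb K$ of modulus one such that $c=\omega(u_1)_{01}+\bar\omega(u_1)_{10}$ is real. Over $\mathbb R$ take $\omega=1$. Over $\mathbb C$ such an $\omega$ exists because the imaginary part of $c$ changes sign under $\omega\mapsto-\omega$.

For $v=(\cos\theta,\omega\sin\theta)^{\mathsf T}$ we have
$$v^*u_1v=x\cos2\theta+c\sin\theta\cos\theta .$$
This runs from $x$ to $-x$ as $\theta$ runs from $0$ to $\pi/2$, so it vanishes for some $\theta$. Take that $v$ as the first column of $A$. The first diagonal entry of $A^*u_1A$ is zero, and so is the second, because the trace is zero. □

Write $X(s)$ for the entry of a matrix $X$ in the cell $s$.

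**Definition 7** Fix bases as in Lemma 6. Draw a diagonal cell $s\in\{00,11\}$ with probability $|u_0(s)|^2$. Independently, draw an off-diagonal cell $t\in\{01,10\}$ with probability $|u_1(t)|^2$. The *sampled projection* onto $U$ is the random map
$$EX=\frac{X(s)}{u_0(s)}\,u_0+\frac{X(t)}{u_1(t)}\,u_1 .$$

**Theorem 8** *Let $\Pi$ be the orthogonal projection onto $U$. The sampled projection has the following properties.*

1. *Every outcome $E$ is one-sided.*
2. *Every outcome $E$ is the identity on $U$.*
3. $\mathbb E\,E=\Pi$.
4. $\mathbb E\,E^*E\preceq I$. *Consequently $\mathbb E\|EZ\|^2\le\|Z\|^2$ for every fixed $Z\in H_{[n]}$.*

*Proof* In a $2\times2$ matrix, a diagonal cell and an off-diagonal cell always share a row or a column. If $s$ and $t$ lie in column $j$, then $E(v\otimes w)$ is $w_j$ times a linear function of $v$. If they lie in row $i$, it is $v_i$ times a linear function of $w$. This proves (1).

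Since $u_0(t)=u_1(s)=0$, we have $Eu_0=u_0$ and $Eu_1=u_1$, which is (2).

The expectation of $X(s)/u_0(s)$ is $\sum_s\overline{u_0(s)}X(s)=\langle u_0,X\rangle$. The same calculation applies to the second coefficient, giving (3).

Finally, $u_0$ and $u_1$ are orthonormal and have disjoint supports, so
$$\mathbb E\|EX\|^2=\sum_{s:\,u_0(s)\ne0}|X(s)|^2+\sum_{t:\,u_1(t)\neq0}|X(t)|^2\le\|X\|^2 .$$
This is the operator inequality in (4). It is preserved by tensoring with the identity on the other taxa. □

**Example 9** Let $u_0=e_0\otimes e_0$ and $u_1=(e_0\otimes e_1+e_1\otimes e_0)/\sqrt2$. Then $s=00$ always, and $EX$ is
$$X_{00}u_0+\sqrt2\,X_{10}u_1\qquad\text{or}\qquad X_{00}u_0+\sqrt2\,X_{01}u_1,$$
each with probability $1/2$. In the proof of Lemma 5, the first map deletes the leaf $b$ and the second deletes $a$. Each has operator norm $\sqrt2$, so a step-by-step bound using either map alone would grow exponentially. The average of $E^*E$ is $\mathrm{diag}(1,1,1,0)$. □

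This example is known in quantum information as random distillation of the W state [Fortescue and Lo, 2007, Chitambar et al., 2012]. Sampling by squared magnitude and rescaling is a standard device in matrix approximation [Frieze et al., 2004], and unbiased random truncation of tensor networks appears in [Ferris, 2015]. Here the sampling serves to preserve the rank conditions of a tree that we do not know.

**Corollary 10** *Let $n\ge4$. For every tensor $P$, every pair $a,b$ and every plane $U\subset H_a\otimes H_b$, the sampled projection satisfies*
$$\mathbb E\,d(EP)^2\le d(P)^2 .$$

*Proof* Before drawing $E$, choose $Q\in\mathcal V$ nearest to $P$. By Lemma 5 and Theorem 8(1), $EQ\in\mathcal V$ for every outcome. Hence $d(EP)\le\|E(P-Q)\|$, and Theorem 8(4) applies with $Z=P-Q$. □

## 4 Tree-construction algorithm

The algorithm keeps a partition of the taxa into groups. Each group $G$ carries a rooted binary tree and a plane $U_G\subset H_G$. When there are $k$ groups, put
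$$\mathcal H_k=\bigotimes_G U_G\subset H_{[n]} .$$
An element of $\mathcal H_k$ can be read either as a tensor on the original $n$ taxa or as a tensor on $k$ taxa with state spaces $U_G$. Its norm is the same in both readings. Scores refer to the second reading. Ties and choices of basis are settled by any fixed rule.

**Algorithm 11 (Tree construction with sampled projections)**

**Input:** A tensor $P$ on $n\ge4$ two-state taxa, such as the pattern frequencies of a binary alignment.

**Output:** A binary tree $T$ and a tensor $\widehat P\in\mathcal V_T$.

**Initialization:** Make each taxon $i$ a group, with $U_{\{i\}}=H_i$. Set $P_n=P$.

**Loop:** For $k=n,n-1,\dots,4$, do the following.

1. Compute the score of every pair of groups in $P_k$. Let $\{G,G'\}$ have the least score, and call this score $\eta_k$.
2. Let $U\subset U_G\otimes U_{G'}$ be spanned by two leading left singular vectors of the flattening of $P_k$ along this pair.
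3. Draw the sampled projection $E_k$ onto $U$, and set $P_{k-1}=E_kP_k$.
4. Join the trees of $G$ and $G'$ under a new root. Replace the two groups by $G\cup G'$, with plane $U$.

**Termination:** Attach the three remaining trees to a common vertex to form $T$. Let $\widehat P$ be the orthogonal projection of $P$ onto $\mathcal H_3$.

Every split of $T$ has a side $G$ that was a group at some stage, and $\mathcal H_3\subset U_G\otimes H_{[n]\setminus G}$. Therefore $\mathcal H_3\subset\mathcal V_T$, and the output has the stated form. It is stored as one $4\times2$ matrix for each join and one $2\times2\times2$ array.

In the next proposition, arithmetic operations, random draws and decompositions of matrices of size at most $4\times4$ are taken to be exact and of unit cost.

**Proposition 12** *If $P$ is given as a sum of $L$ rank-one tensors, in particular by an alignment with $L$ distinct columns, then Algorithm 11 computes $\binom{n+1}{3}-4$ scores and takes $O(n^3L^2)$ operations.*

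*Proof* The number of scores is $\sum_{k=4}^n\binom k2$. We maintain a representation
$$P_k=\sum_{\ell=1}^L\bigotimes_G x_{\ell,G},\qquad x_{\ell,G}\in U_G,$$
with each vector stored by two orthonormal coordinates. Step 3 preserves this form, since it replaces $x_{\ell,G}\otimes x_{\ell,G'}$ by its image under $E_k$.

If $F$ is the flattening along $\{G,G'\}$, its singular values and left singular vectors are determined by the $4\times4$ matrix
$$FF^*=\sum_{\ell,\ell'}\Big(\prod_{K\ne G,G'}\langle x_{\ell',K},x_{\ell,K}\rangle\Big)(x_{\ell,G}\otimes x_{\ell,G'})(x_{\ell',G}\otimes x_{\ell',G'})^* .$$
Fix $\ell,\ell'$ and an order on the groups. Each product omitting two groups is a product over three intervals, and all interval products can be tabulated in $O(k^2)$ operations. One pass through the loop therefore costs $O(k^2L^2)$.

The tensor $\widehat P$ is obtained by repeating the updates on the original vectors, with orthogonal projections in place of the $E_k$. □

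We now prove the main theorem.

**Theorem 13** *For every real or complex tensor $P$ on $n\ge4$ two-state taxa, Algorithm 11 returns a tree $T$ and a tensor $\widehat P\in\mathcal V_T$ with*
$$\mathbb E\,\|P-\widehat P\|^2\;\le\;4(n-3)\,\min_{T'}\ \min_{Q\in\mathcal V_{T'}}\|P-Q\|^2 .\tag{1}$$
*Moreover, for every $h>0$, the scores of the joins satisfy*
$$\mathrm{Prob}\Big(\max_k\eta_k\ge h\Big)\le \frac{d(P)^2}{h^2}.\tag{2}$$

*Proof* Let $d_k=d(P_k)$, with $P_k$ read as a tensor on $k$ taxa. Write $\mathbb E_k$ for expectation conditional on all draws made before $E_k$. These draws determine $P_k$, the chosen pair and the plane $U$. Lemma 3 and Corollary 10 give
$$\eta_k\le d_k,\qquad \mathbb E_k\,d_{k-1}^2\le d_k^2 .$$
Thus $d_n^2,d_{n-1}^2,\dots$ is a nonnegative supermartingale starting at $d(P)^2$. The maximal inequality for nonnegative supermartingales gives (2). Taking expectations also gives
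$$\sum_{k=4}^n\mathbb E\,\eta_k^2\le(n-3)\,d(P)^2 .\tag{3}$$

It remains to bound the total change made to the data. Regard all tensors as elements of $H_{[n]}$. Let $\Pi_k$ be the orthogonal projection of $\mathcal H_k$ onto $\mathcal H_{k-1}$, and put
$$D_k=P_k-\Pi_kP_k,\qquad N_k=E_kD_k .$$
By the choice of $U$ we have $\|D_k\|=\eta_k$. By Theorem 8(2),
$$P_{k-1}=E_k(\Pi_kP_k+D_k)=P_k-D_k+N_k .$$
Summing over $k$ yields
$$P-P_3=\sum_{k=4}^nD_k-\sum_{k=4}^nN_k .\tag{4}$$

The spaces $\mathcal H_n\supset\mathcal H_{n-1}\supset\dots\supset\mathcal H_3$ are nested. The tensor $D_k$ lies in $\mathcal H_k$ and is orthogonal to $\mathcal H_{k-1}$. So on every run the $D_k$ are mutually orthogonal, and
$$\Big\|\sum_kD_k\Big\|^2=\sum_k\eta_k^2 .\tag{5}$$

The $N_k$ are orthogonal in expectation. Indeed, Theorem 8(3) and (4) give
$$\mathbb E_kN_k=\Pi_kD_k=0,\qquad \mathbb E_k\|N_k\|^2\le\eta_k^2 .\tag{6}$$
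For $j>k$, the tensor $N_j$ is determined before $E_k$ is drawn, so $\mathbb E\langle N_j,N_k\rangle=0$. Hence
$$\mathbb E\,\Big\|\sum_kN_k\Big\|^2\le\sum_k\mathbb E\,\eta_k^2 .\tag{7}$$

Apply the triangle inequality in mean square to (4), and use (5), (7) and (3). The result is
$$\big(\mathbb E\|P-P_3\|^2\big)^{1/2}\le2\Big(\sum_k\mathbb E\,\eta_k^2\Big)^{1/2}\le2\sqrt{n-3}\;d(P).$$
Since $\widehat P$ is the point of $\mathcal H_3$ nearest to $P$, and $P_3\in\mathcal H_3$, this proves (1). □

The proof never uses that a chosen pair is a cherry of the best tree. If $P\in\mathcal V$, then every run returns $\widehat P=P$, including at singular parameters where many trees fit.

The error $\|P-\widehat P\|^2=\|P\|^2-\|\widehat P\|^2$ can be computed within the time bound of Proposition 12. By Markov's inequality, the best of $R$ independent runs has squared error at most $8(n-3)d(P)^2$ with probability at least $1-2^{-R}$.

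The observed alphabet may be larger, as long as the rank remains two.

**Corollary 14** *Let the $H_i$ have arbitrary dimensions at least two, and let $\mathcal V_T$ require rank at most two on all edges, including pendant ones. After $n$ preliminary SVDs, Algorithm 11 returns $\widehat P\in\mathcal V_T$ with $\mathbb E\|P-\widehat P\|^2\le6n\,d(P)^2$.*

*Proof* For $i=1,\dots,n$ in turn, project the current tensor at taxon $i$ onto two leading left singular vectors of its flattening along $\{i\}$. Since $\{i\}$ is a side of a split in every tree, the discarded part has norm at most the current distance to $\mathcal V$. The projection is a contraction acting on one taxon, so it preserves $\mathcal V$ and does not increase this distance.

Now run Algorithm 11 on the resulting planes. In (4), the preliminary steps add $n$ terms to the first sum and none to the second. These terms are orthogonal to each other and to the $D_k$, again because the spaces are nested. The root mean square error is therefore at most $(\sqrt{2n-3}+\sqrt{n-3})\,d(P)$, and $(\sqrt2+1)^2<6$. □

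## 5 Performance analysis

### 5.1 Building trees from finite alignments

With many taxa, individual pattern probabilities can be exponentially small. Their Frobenius norm is then a poor measure of what a short alignment can reveal. Theorem 13 holds for any inner products on the $H_i$, so we may choose ones that emphasize marginals on few taxa. The use of low-order coordinates follows the subflattenings of [Sumner, 2016], although we keep all coordinates and only reweight them.

Code the two states as $\pm1$. For a real tensor $Z=(z_x)$ and $S\subset[n]$, define
$$Z[S]=\sum_xz_x\prod_{i\in S}x_i,\qquad \|Z\|_w^2=\sum_{S\subset[n]}n^{-|S|}\,Z[S]^2 .$$
This is the Frobenius norm after the matrix
$$W=\begin{pmatrix}1&1\\ n^{-1/2}&-n^{-1/2}\end{pmatrix}$$
has been applied at every taxon. Since $W$ is invertible, this transformation maps each $\mathcal V_T$ onto itself. The *weighted algorithm* applies $W$ at every taxon, runs Algorithm 11, and transforms $\widehat P$ back.

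Let $P$ be the empirical distribution of $L$ independent columns from an arbitrary distribution $P^\circ$ on $\{\pm1\}^n$. Let $\Delta$ be the distance from $P^\circ$ to $\mathcal V$ in the norm $\|\cdot\|_w$. A single column has squared norm $(1+1/n)^n<3$, so independence gives
$$\mathbb E\|P-P^\circ\|_w^2\le3/L .\tag{8}$$

A tree *displays* the quartet $ij|kl$ if one of its splits separates $i,j$ from $k,l$. Call this quartet *$\mu$-refuted* if the $4\times4$ flattening along $ij|kl$ of the four-taxon marginal of $P^\circ$ has ordinary Frobenius distance at least $\mu$ from the matrices of rank at most two.

**Corollary 15** *The weighted algorithm satisfies*
$$\big(\mathbb E\|P^\circ-\widehat P\|_w^2\big)^{1/2}\le2\sqrt n\,\Delta+4\sqrt{n/L}.\tag{9}$$
*For every $\mu>0$, the probability that its tree displays any $\mu$-refuted quartet is at most*
$$\frac{n^5}{\mu^2}\Big(\frac\Delta2+\frac1{\sqrt L}\Big)^2 .$$

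*Proof* The weighted distance from $P$ to $\mathcal V$ is at most $\Delta+\|P-P^\circ\|_w$. Apply Theorem 13 conditionally on the alignment, and then use (8). The left side of (9) is at most
$$2\sqrt{n-3}\,\Delta+(2\sqrt{n-3}+1)\sqrt{3/L}.$$
By the Cauchy–Schwarz inequality,
$$2\sqrt{n-3}+1\le\sqrt{13n/3},\tag{10}$$
and (9) follows.

Let $Z_q$ be the marginal of $Z$ on a set $q$ of four taxa. Parseval's identity gives
$$\|Z_q\|^2=\frac1{16}\sum_{S\subset q}Z[S]^2\le\frac{n^4}{16}\|Z\|_w^2 .$$
If $T$ displays $ij|kl$, the corresponding marginal flattening of $\widehat P$ has rank at most two, because summing out a taxon acts on one side of a split. If this quartet is $\mu$-refuted, it follows that $\|P^\circ-\widehat P\|_w\ge4\mu/n^2$. Markov's inequality and (9) bound the probability of this one event. □

Suppose now that $P^\circ$ comes from the two-state general Markov model on a tree $T^\circ$, so that $\Delta=0$. Call a quartet of $T^\circ$ *$\mu$-supported* if both rival quartets on the same four taxa are $\mu$-refuted. With $L\ge n^5/(\alpha\mu^2)$ columns, the output displays all $\mu$-supported quartets with probability at least $1-\alpha$. Nothing is required of the other quartets, and $\mu$ is not an input to the algorithm.

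If the $\mu$-supported quartets determine $T^\circ$, then on this event the output equals $T^\circ$. When the root distribution is positive and the transition matrices are positive and nonsingular, every rival flattening has rank four [Snyman et al., 2021, Theorem 1]. All quartets of $T^\circ$ are then $\mu$-supported for some $\mu>0$, so the algorithm is statistically consistent.

### 5.2 Testing whether any tree fits

The bound (2) does not involve $n$. It therefore gives one threshold for all the scores, with no correction for the number of pairs or trees examined.

**Corollary 16** *In the setting of Section 5.1, fix $0<\alpha<1$. Run the weighted algorithm once, and reject if $\eta_k^2\ge3/(\alpha L)$ for some $k$.*

1. *If $P^\circ$ comes from the two-state general Markov model, on any binary tree and with any parameters, the probability of rejection is at most $\alpha$.*
2. *If $\Delta>0$, the probability of acceptance is at most $13n/(\alpha L\Delta^2)$.*

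*Proof* Put $h^2=3/(\alpha L)$. If $P^\circ\in\mathcal V$, the weighted distance from $P$ to $\mathcal V$ has mean square at most $3/L$ by (8). Averaging (2) over the alignment proves the first claim.

For the second, let $N=\sum_kN_k\mathbf 1[\eta_k<h]$. Each indicator is determined before $E_k$ is drawn, so (6) gives $\mathbb E\|N\|_w^2\le(n-3)h^2$. On acceptance we have $N=\sum_kN_k$. Since $P_3\in\mathcal V$, equations (4) and (5) give
$$\Delta\,\mathbf 1[\text{accept}]\le\|P^\circ-P\|_w+h\sqrt{n-3}+\|N\|_w .$$
Taking root mean squares and using (8) and (10), we obtain
$$\Delta\sqrt{\mathrm{Prob}(\text{accept})}\le h\,(1+2\sqrt{n-3})\le h\sqrt{13n/3}.$$
Squaring proves the claim. □

### 5.3 Building trees with more than two states

For $m$ states, define $\mathcal V_T$, $d(P)$ and the score with rank $m$ in place of rank two. Theorem 8 used the fact that a diagonal and an off-diagonal cell share a row or a column, which is special to $2\times2$ matrices. For larger $m$, the joining rule itself can fail.

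**Proposition 17** *Let $m\ge3$ and $0<\delta<1$. There is a nonnegative tensor $P$ on five $m$-state taxa with $d(P)\le\delta$ and a unique pair of least score, such that $P$ has distance at least $1-\delta$ from $\mathcal V_T$ for every tree $T$ having that pair as a cherry.*

*Proof* Use the alphabet $\{0,\dots,m-1\}$. Let $Q$ have entry one at the patterns
$$11000,\qquad02100,\qquad00220,\qquad00011$$
and at the constant patterns $jjjjj$ for $3\le j<m$. All its other entries are zero.

The flattenings of $Q$ along $\{1,2\}$, $\{4,5\}$ and $\{1,5\}$ have rank $m$. In particular, $Q\in\mathcal V_T$ for the tree with cherries $\{1,2\}$ and $\{4,5\}$. Along each of the other seven pairs, the $m+1$ patterns occupy distinct rows and distinct columns, so the score is one.

Obtain $P$ by adding $\delta$ at the pattern $01010$. Then $d(P)\le\delta$, and those seven pairs have score at least $1-\delta$. Along $\{1,2\}$ and $\{4,5\}$, the new pattern occupies a new row and a new column, so these scores become positive. Along $\{1,5\}$ it lies in an existing row, so this score remains zero.

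Thus $\{1,5\}$ is the unique pair of least score. A five-leaf tree with this cherry has a second cherry inside $\{2,3,4\}$, and the score of that cherry is at least $1-\delta$. □

Hence, for $m\ge3$, no algorithm that starts by joining the pair of least score has a bounded approximation ratio for the rank-$m$ conditions, even on five taxa. This includes the algorithm of [Eriksson, 2005] with $m=4$.

We leave open whether a different polynomial-time algorithm achieves a polynomial factor for each fixed $m\ge3$, possibly with a larger output rank. We also do not know whether Theorem 13 remains true when orthogonal projections replace the sampled ones.
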